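\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry,microtype,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Preconditioning in hindsight: the price of adaptivity for arbitrary norms and overlapping Schatten blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dimension-free analysis of Muon and other Schatten-family methods relies on a quadratic form that is fitted to the gradient noise before training starts. We determine the cost of competing with the best such form, or preconditioner, chosen in hindsight. For every norm on $\R^d$, we give a deterministic method whose regret is within a factor $2\sqrt3\,d^{1/4}$ of the bound of the best full-matrix preconditioner. We also construct a norm for which no randomized method achieves a factor below $d^{1/4}/(12\sqrt{\log_2d})$. This settles, up to $\sqrt{\log d}$, the worst case over arbitrary feasible sets, a setting left open by McMahan and Streeter in 2010. We then show that the cost is only polylogarithmic for norms built from Schatten blocks that overlap in any way, as happens with convolutions, tied weights, and combined entrywise and spectral constraints. For finite Schatten exponents the cost does not depend on the matrix dimensions, and this provably fails for the spectral norm. The results yield martingale moment bounds with no covariance assumption, guarantees for nonsmooth nonconvex problems, and acceleration with an unknown preconditioner.
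\end{abstract}

\section{Introduction}

Two ideas guide the design of optimizers for neural networks. One is to measure updates in a norm that reflects the architecture \cite{muon,large,pethick}. The other is to learn a preconditioner from the observed gradients \cite{adagrad,shampoo,adam,ms}. Ma, Zhang and He \cite{schattor} developed the first idea into Schattor, a family of momentum methods based on Schatten norms and their multi-block combinations, and proved dimension-free convergence rates for it.

The second idea is present in their proof. They dominate the dual Schatten norm by a weighted Euclidean norm \cite[Lemma 3]{schattor}, in which the variances of martingale noise add up \cite[Lemma 4]{schattor}. The weight matrix acts as a preconditioner. It has to be deterministic, and so a single covariance bound is assumed to hold everywhere. One would like to choose the weight after seeing the gradients, and to have an algorithm that performs as if it had known this choice from the start.

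To state the question, fix a norm $\|\cdot\|$ on $\R^d$. Call a positive semidefinite matrix $H$ \emph{admissible} if $x^THx\le\|x\|^2$ for all $x$. Given gradients $g_1,\ldots,g_T$, set
\begin{align}\label{def:B}
\cB(g_{1:T}):=\inf_{H\ \text{admissible}}\Big(\sum_{t=1}^T\|g_t\|_{H^{-1}}^2\Big)^{1/2}.
\end{align}
This is the regret bound of projected gradient descent on the unit ball when both the step size and the full-matrix preconditioner are tuned in hindsight. We say that a method has \emph{price} $\rho$ if its regret never exceeds $\rho\,\cB(g_{1:T})$. The problem has three features.

\begin{enumerate}[leftmargin=.7cm]
\item[(i)] \textbf{Arbitrary norms.} The benchmark \eqref{def:B} is due to McMahan and Streeter \cite{ms}. They treated boxes and linear images of $\ell_p$-balls, and left arbitrary feasible sets open. Replacing the unit ball by John's ellipsoid gives price $\mathcal O(\sqrt d)$.

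\item[(ii)] \textbf{Overlapping blocks.} The blocks in \cite{schattor} partition the parameters, but in a network one parameter often appears in several operators. A convolution kernel defines one matrix for each frequency, a tied embedding serves two layers, and an update may be limited both entrywise and spectrally. These cases lead to norms
\begin{align}\label{def:norm}
\|x\|=\max_{j\in[J]}\|\cA_jx\|_{S_{p_j}},\qquad p_j\in[2,\infty],
\end{align}
where $\cA_1,\ldots,\cA_J$ are arbitrary linear maps into spaces of matrices.

\item[(iii)] \textbf{No algebraic structure.} The unified analyses of AdaGrad and one-sided Shampoo \cite{adareg,xie} need the best preconditioner for $g_{1:t}$ to increase with $t$. This holds when the preconditioners come from a matrix algebra. For \eqref{def:norm}, the natural preconditioners are sums of noncommuting terms, such as a diagonal term plus left and right Shampoo terms, and these analyses do not apply.
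\end{enumerate}

\noindent\textbf{Contributions.} We prove the following.
\begin{itemize}[leftmargin=.6cm]
\item Let $\rho_d$ be the supremum, over all norms on $\R^d$, of the best achievable price. Theorems \ref{thm:upper} and \ref{thm:lower} show that for $d\ge32$,
\[
\frac{d^{1/4}}{12\sqrt{\log_2d}}\ \le\ \rho_d\ \le\ 2\sqrt3\,d^{1/4}.
\]
The upper bound is attained by a deterministic method with no tuning parameters. The lower bound applies to all randomized methods. The same two bounds hold for the best constant in the martingale inequality $\E\|\sum_tN_t\|_*\le\rho\,\E\,\cB(N_{1:T})$, in which the weight matrix is chosen inside the expectation.

\item For every norm of the form \eqref{def:norm}, we give an explicit preconditioned method of price $\mathcal O(\log^2N)$, where $N\ge2$ bounds the total number of rows and columns (Theorem \ref{thm:blocks}). Its regret is within the same factor of the Rademacher average of the gradients, which no bound based on second moments can beat. When $J=1$ and $p_1=p<\infty$, the price is $\mathcal O(p^{3/2})$ in every dimension. It must grow at least like $\sqrt p/\log p$, and it is unbounded for $p=\infty$.

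\item We transfer these bounds to stochastic optimization. Theorem \ref{thm:nonconvex} covers nonconvex objectives with no Lipschitz assumption on the gradient and with a preconditioner that is unknown and varies over the domain. Theorem \ref{thm:acc} gives an accelerated rate for convex objectives when neither the curvature matrix nor the noise covariance is known.
\end{itemize}
Our lower bounds concern regret and martingale moments. They are not lower bounds on sample complexity. The methods solve linear systems and convex subproblems, so a step costs more than a step of Muon.

\medskip
\noindent\textbf{Organization.} Section \ref{sec:pre} collects notation and standard inequalities, and Section \ref{sec:oracle} defines online oracles. Sections \ref{sec:general} and \ref{sec:blocks} treat arbitrary norms and overlapping blocks. Section \ref{sec:opt} contains the optimization guarantees, and Section \ref{sec:proof} contains all proofs. Earlier work is discussed in Appendix \ref{apx:related}.

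\section{Notation and preliminaries}\label{sec:pre}

We write $\|\cdot\|_*$ for the dual of $\|\cdot\|$ and $\|\cdot\|_2$ for the Euclidean norm. For $H\succeq0$, let $\|x\|_H^2:=x^THx$ and $\|g\|_{H^{-1}}:=\sup\{\langle g,x\rangle:\|x\|_H\le1\}$. If $H$ is admissible, then $\|g\|_*\le\|g\|_{H^{-1}}$. The admissible matrices form a convex set, so the infimum in \eqref{def:B} may be restricted to $H\succ0$. With independent uniform signs $\epsilon_t$, the Rademacher average is
\[
\cR(g_{1:T}):=\Big(\E\Big\|\sum_{t=1}^T\epsilon_tg_t\Big\|_*^2\Big)^{1/2}.
\]
It is a norm on sequences. Expanding the square in $\|\cdot\|_{H^{-1}}$ shows that $\cR\le\cB$.

The decreasing vector of singular values of a matrix $Y$ is $\sigma(Y)$, and $\|Y\|_{S_p}:=\|\sigma(Y)\|_p$. The letter $C$ denotes absolute constants. We use the following known facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=1.1cm]
\item\label{F:ada} If $Q_t=\sum_{s\le t}g_sg_s^T$, then $\sum_{t\le T}g_t^TQ_t^{-1/2}g_t\le2\Tr Q_T^{1/2}$, where inverses are pseudoinverses \cite{adagrad}.
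\item\label{F:mc} For $2\le p<\infty$, we have $\|\frac{A+B}2\|_{S_p}^p+\|\frac{A-B}2\|_{S_p}^p\le\frac12(\|A\|_{S_p}^p+\|B\|_{S_p}^p)$. For $s\ge1$ and $A,B\succeq0$, we have $\Tr A^s+\Tr B^s\le\Tr(A+B)^s$ \cite{mccarthy}.
\item\label{F:fan} For $p\ge1$, Ky Fan's majorization gives $\|\sum_kY_k\|_{S_p}\le\|\sum_k\sigma(Y_k)\|_p$ \cite{bhatia}.
\item\label{F:nck} For symmetric $Y_t$, independent standard Gaussians $\gamma_t$, and $2\le p<\infty$, we have $\E\|\sum_t\gamma_tY_t\|_{S_p}\le C\sqrt p\,\|(\sum_tY_t^2)^{1/2}\|_{S_p}$ \cite{pisier}.
\end{enumerate}
The Cauchy--Schwarz inequality also gives, for symmetric $Y_t$ and real $a_t$,
\begin{align}\label{ineq:cs}
\Big(\sum_ta_tY_t\Big)^2\preceq\Big(\sum_ta_t^2\Big)\sum_tY_t^2.
\end{align}

\section{Oracles}\label{sec:oracle}

The ball oracle of \cite{schattor} minimizes a given linear function over the unit ball. We study its online version, which has to answer before the linear function is known.

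Let $\cX$ be a nonempty closed convex subset of the unit ball. In round $t$, an \emph{online oracle} on $\cX$ returns $x_t\in\cX$ and then receives $g_t\in\R^d$. Its regret is
\[
\Reg_T:=\max_{u\in\cX}\sum_{t=1}^T\langle g_t,x_t-u\rangle.
\]
It has price $\rho$ if $\Reg_T\le\rho\,\cB(g_{1:T})$ for every finite sequence. For a randomized oracle we use the expected regret. Every convex body $\cX$ fits this setting: translate it to contain the origin and use the norm whose unit ball is $\cX-\cX$.

The next lemma records two standard consequences of a regret bound; see \cite{zigzag}. It is proved in Section \ref{pf:oracle}.

\begin{lemma}\label{lem:mart}
Let $\cX$ be the unit ball.
\begin{enumerate}[leftmargin=.7cm]
\item[(a)] If a deterministic measurable oracle has price $\rho$, then every integrable martingale difference sequence $\{N_t\}$ satisfies
\begin{align}\label{ineq:mart}
\E\Big\|\sum_{t=1}^TN_t\Big\|_*\le\rho\,\E\Big[\inf_{H\ \mathrm{admissible}}\Big(\sum_{t=1}^T\|N_t\|_{H^{-1}}^2\Big)^{1/2}\Big].
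\end{align}
\item[(b)] If an oracle guarantees $\E\Reg_T\le\beta(g_{1:T})$, where $\beta$ is unchanged when any $g_t$ is replaced by $-g_t$, then $\beta\ge\cR/\sqrt2$.
\end{enumerate}
\end{lemma}

In \cite[Lemma 4]{schattor}, the weight matrix is chosen outside the expectation. Inequality \eqref{ineq:mart} instead controls the momentum noise by the noise that actually occurs along the run.

\section{Adaptive preconditioning for arbitrary norms}\label{sec:general}

\subsection{A method with price $\mathcal O(d^{1/4})$}

Let $\Sigma$ maximize the determinant over the convex hull of $\{xx^T:\|x\|\le1\}$. This is the D-optimal design of Kiefer and Wolfowitz \cite{kw}. It depends only on the norm, and we treat it as given. Algorithm \ref{alg:general} adds rank-one gradient terms to a multiple of $\Sigma^{-1}$. Rounds with $g_t=0$ are skipped.

\begin{algorithm}[!htbp]
\caption{An online oracle for an arbitrary norm}\label{alg:general}
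\begin{algorithmic}[0]
\State \textbf{Input:} $x_1\in\cX$ and the matrix $\Sigma$. Set $\eta=2\sqrt3\,d^{-1/4}$.
\For{$t=1,2,\ldots$}
\State Return $x_t$ and receive $g_t$. Compute
\begin{gather*}
Q_t=\sum_{s\le t}\Sigma^{1/2}g_sg_s^T\Sigma^{1/2},\qquad
b_t=\max\Big\{\Tr Q_t^{1/2},\Big(\sum_{s\le t}\|g_s\|_*^2\Big)^{1/2}\Big\},\\
H_t=\frac{b_t}{d}\Sigma^{-1}+\sum_{s\le t}\frac{g_sg_s^T}{b_s},\qquad
x_{t+1}=\argmin_{x\in\cX}\Big\{\langle g_t,x\rangle+\frac1{2\eta}\|x-x_t\|_{H_t}^2\Big\}.
\end{gather*}
\EndFor
\end{algorithmic}
\end{algorithm}

The guarantee for this method is as follows. The results of this section are proved in Section \ref{pf:general}.

\begin{theorem}\label{thm:upper}
For every norm on $\R^d$, Algorithm \ref{alg:general} satisfies $\Reg_T\le2\sqrt3\,d^{1/4}\,\cB(g_{1:T})$ for all $T$ and all gradient sequences.
\end{theorem}

\subsection{A nearly matching lower bound}

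The hard instance is a binary tree of gradient sequences. Every branch has an excellent preconditioner, but the branch is revealed only one bit per round. Orthogonal directions for all nodes would require exponential dimension. We use random directions and control their overlaps on average along each branch, for which quadratic dimension is enough.

\begin{lemma}\label{lem:tree}
Let $\ell\ge4$ be an integer, $T=2^\ell$, and $d\ge2T^2/\ell^2$. There are a norm $\|x\|=\max_{j\in[J]}\|x\|_{H_j}$ on $\R^d$ with $J=2^T+1$, and a martingale difference sequence $g_{1:T}$ with finitely many outcomes, such that every outcome satisfies
\[
\Big\|\sum_{t=1}^Tg_t\Big\|_*\ge T,\qquad
\min_{j\in[J]}\Big(\sum_{t=1}^T\|g_t\|_{H_j^{-1}}^2\Big)^{1/2}\le7\ell\sqrt T.
\]
\end{lemma}

Choosing $\ell$ as large as possible shows that the exponent in Theorem \ref{thm:upper} is optimal.

\begin{theorem}\label{thm:lower}
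For every $d\ge32$, there is a norm on $\R^d$ such that every randomized online oracle on its unit ball has price at least $d^{1/4}/(12\sqrt{\log_2d})$. For this norm, \eqref{ineq:mart} fails for every smaller constant $\rho$.
\end{theorem}

\section{Adaptive preconditioning for overlapping blocks}\label{sec:blocks}

The norm in Lemma \ref{lem:tree} has exponentially many blocks. In this section we show that a norm with a short description of the form \eqref{def:norm} has a small price, however its blocks overlap.

\begin{assumption}\label{asp:blocks}
The norm is given by \eqref{def:norm}, where $p_j\in[2,\infty)$ and $\cA_j$ is a linear map from $\R^d$ to the symmetric $n_j\times n_j$ matrices. We write
\[
\bar p:=\max_jp_j,\qquad s_j:=\frac{p_j}{p_j-2}\in(1,\infty],\qquad\nu:=\log_2(4J+2).
\]
\end{assumption}

\begin{remark}\label{rem:reduce}
(i) Symmetry is no restriction, because a rectangular $Y$ has the same $S_p$-norm as $2^{-1/p}\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$. Finiteness of $p_j$ is no restriction either. If $Y$ has $m$ rows and $p\ge p':=2+\log_2m$, then $\frac12\|Y\|_{S_p}\le\frac12\|Y\|_{S_{p'}}\le\|Y\|_{S_p}$. Using $\frac12\|Y\|_{S_{p'}}$ in place of $\|Y\|_{S_p}$ keeps $\cX$ inside the unit ball and at most doubles $\cR$ and $\cB$. Thus one may always take $\bar p=\mathcal O(\log N)$.

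\noindent(ii) The mixed norms of \cite{schattor} with outer exponent $\alpha=\infty$ have the form \eqref{def:norm}. So do those with $\alpha=p_1=\cdots=p_J$, by using one block-diagonal map. We do not treat the other outer exponents.
\end{remark}

We call $H$ \emph{structured} if
\[
\|x\|_H^2=\sum_{j=1}^J\Tr\big(W_j(\cA_jx)^2\big)\quad\text{with}\quad W_j\succeq0,\quad\sum_{j=1}^J\|W_j\|_{S_{s_j}}\le1.
\]
Structured matrices are admissible by H\"older's inequality. Let $\cB_{\rm str}$ be the infimum in \eqref{def:B} taken over structured $H$.

Our method raises $W_j$ in the directions in which the preconditioned gradients $z_t$ make $\cA_jz_t$ large. The same vectors $z_t$ then certify that no preconditioner could have done much better. The quality of such certificates is measured by
\begin{align}\label{def:S}
\cS(g_{1:T}):=\sup\Big\{\sum_{t}\langle g_t,z_t\rangle:\ \max_{j\in[J]}\Big\|\Big(\sum_t(\cA_jz_t)^2\Big)^{1/2}\Big\|_{S_{p_j}}\le1\Big\}.\end{align}

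\subsection{A single-block weight update}

Fix a block and drop the index $j$. The natural weight after seeing matrices $Y^{(1)},Y^{(2)},\ldots$ would be $(\sum_iY^{(i)}Y^{(i)T})^{p/2-1}$. For $p>4$, this matrix need not increase in the semidefinite order. We therefore divide each matrix among several levels with geometrically decreasing capacities.

Let $\kappa:=\lfloor(\log_2n)/s\rfloor$, $\lambda_0:=1$, and $\lambda_k:=2^{-k(s-1)}$ for $1\le k\le\kappa$. A \emph{ladder} consists of $n\times n$ matrices $R_0,\ldots,R_\kappa$, initially equal to $I$, together with the matrix
\[
W:=\Big(\sum_{k=0}^\kappa2^kR_k\Big)^{-1}.
\]
\emph{Feeding} a matrix $Y$ to the ladder has \emph{cost} $\Tr(Y^TWY)$. It performs the following updates simultaneously, with $W$ evaluated before the feed:
\begin{align}\label{def:feed}
Y_k:=2^kR_kWY,\qquad R_k\leftarrow R_k-Y_kY_k^T/\lambda_k\qquad(0\le k\le\kappa).
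\end{align}
The next lemma is the main ingredient of this section. The results of this section are proved in Section \ref{pf:blocks}.

\begin{lemma}\label{lem:ladder}
Suppose that matrices $Y^{(i)}$ are fed to a ladder, each at cost at most $1/(2n)$ and at total cost at most $1/2$. Then $W$ stays positive definite, it is nondecreasing in the semidefinite order, and
\[
\|W\|_{S_s}\le8,\qquad\Big\|\Big(\sum_iY^{(i)}Y^{(i)T}\Big)^{1/2}\Big\|_{S_p}\le3p.
\]
\end{lemma}

\subsection{Multi-block coupling}

The method runs in \emph{phases}, each with a scale $D>0$. Within a phase, block $j$ always has one open ladder, with matrix $W_j$ and a multiplier $\pi_j$. Starting a phase closes all open ladders and opens a new ladder with $\pi_j=1/J$ for every block. The open ladders define $\bar H\succ0$ by
\[
\|x\|_{\bar H}^2:=\sum_{j=1}^J\pi_j\Tr\big(W_j(\cA_jx)^2\big).
\]
Feeding a vector $z$ means feeding $\cA_jz$ to the open ladder of block $j$, for every $j$. This adds $\|z\|_{\bar H}^2$ to the cost of the phase.

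A closed ladder is never updated again, but it stays in the regularizer. Let $a$ range over the ladders opened by the end of round $t$. Denote by $\cA_a,p_a,s_a$ the data of its block, by $W_{a,t}$ its matrix at that time, and by $w_a$ its multiplier times the scale of its phase. Define
\begin{align*}
\|x\|_{H_t}^2:=\sum_aw_a\Tr\big(W_{a,t}(\cA_ax)^2\big),\qquad
\psi_t(x):=\frac12\|x\|_{H_t}^2+4\sum_aw_a\|\cA_ax\|_{S_{p_a}}^{p_a}.
\end{align*}
In particular, $\psi_0=0$. Algorithm \ref{alg:blocks} also accepts a prediction $h_t$ of the next gradient. One may take $h_t=0$.

\begin{algorithm}[!htbp]
\caption{An online oracle for overlapping Schatten blocks}\label{alg:blocks}
\begin{algorithmic}[0]
\For{$t=1,2,\ldots$}
\State Return $x_t\in\argmin_{x\in\cX}\{\langle h_t+\sum_{s<t}g_s,x\rangle+\psi_{t-1}(x)\}$ and receive $g_t$.
\State Set $e_t=g_t-h_t$. If $e_t=0$, go to the next round.
\State If no phase has started, start one with scale $D_0=\|e_t\|_2^2/\|e_t\|$.
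\State Set $r=1$.
\While{$r>0$}
\State Feed $z=\sqrt\tau\,(D\bar H)^{-1}e_t$ for the largest $\tau\in(0,r]$ such that
\State \qquad the feed costs at most $1/(2n_j)$ in each block $j$,
\State \qquad the total cost of each ladder stays at most $1/2$, and
\State \qquad the cost of the phase stays at most $1$.
\State Set $r\leftarrow r-\tau$.
\If{the cost of the phase equals $1$}
\State Start a new phase with scale $2D$.
\Else
\State Close each ladder of total cost $1/2$ and open a new one with twice its multiplier.
\EndIf
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

All costs are linear in $\tau$, so $\tau$ has a closed form. The following lemma controls both the size and the quality of the learned preconditioner.

\begin{lemma}\label{lem:phase}
Suppose that Assumption \ref{asp:blocks} holds and $e_{1:T}\ne0$. Let $D_{\rm last}$ be the scale at the end of round $T$. Then
\[
\sum_aw_a\le10D_{\rm last},\qquad
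\sum_{t=1}^T\|e_t\|_{H_t^{-1}}^2\le2D_{\rm last},\qquad
D_{\rm last}\le6\bar p\sqrt\nu\,\cS(e_{1:T}).
\]
The inner loop makes at most $T+\big(1+2\nu\sum_jn_j\big)\log_2(2D_{\rm last}/D_0)$ passes in total.
\end{lemma}

We can now state the guarantee for Algorithm \ref{alg:blocks}.

\begin{theorem}\label{thm:blocks}
Suppose that Assumption \ref{asp:blocks} holds. For all gradients and predictions, Algorithm \ref{alg:blocks} satisfies
\[
\Reg_T\le C\bar p\sqrt\nu\,\min\Big\{\cB_{\rm str}(e_{1:T}),\ \sqrt{\bar p+\nu}\;\cR(e_{1:T})\Big\}.
\]
In particular, with $h_t=0$, its price against all full-matrix preconditioners is at most
\begin{align}\label{def:rho}
\rho=C\bar p\sqrt{\nu(\bar p+\nu)}.
\end{align}
\end{theorem}

\begin{remark}\label{rem:sharp}
Neither $\nu$ nor $\bar p$ can be dropped.

\noindent(i) The norm of Lemma \ref{lem:tree} satisfies Assumption \ref{asp:blocks} with $p_j=2$ and $\cA_jx=\operatorname{diag}(H_j^{1/2}x)$, and every $H_j$ is structured. On this instance every oracle has expected regret at least $T$. Hence the factor $\sqrt\nu$ in front of $\cB_{\rm str}$ is optimal up to $\log\nu$.

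\noindent(ii) Now place the columns $H_j^{1/2}x$ along the diagonal of one matrix. Its singular values are the numbers $\|x\|_{H_j}$. For $p\in[T,\infty]$, its $S_p$-norm therefore lies between $\|x\|$ and $3\|x\|$, and the price for this single block is at least $\sqrt T/(21\ell)$. Thus a price that is free of the dimension for all maps $\cA$ exists exactly when $p<\infty$, and it lies between $\Omega(\sqrt p/\log p)$ and $\mathcal O(p^{3/2})$. We do not close this gap.
\end{remark}

\section{Consequences for stochastic optimization}\label{sec:opt}

In this section, $f:\R^d\to\R$ is continuously differentiable, $G(x;\xi)$ is an unbiased estimator of $\nabla f(x)$, and every query uses an independent sample. Both theorems are proved in Section \ref{pf:opt}.

\subsection{Nonconvex problems}

Without a Lipschitz gradient, we measure stationarity at radius $\delta>0$ by
\[
\|\nabla f(x)\|_{*,\delta}:=\min\big\{\|v\|_*:\ v\in\operatorname{conv}\{\nabla f(y):\|y-x\|\le\delta\}\big\}.
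\]
We apply the online-to-nonconvex conversion of \cite{o2nc}. Epoch $i$ starts at a point $X_i$ and runs a fresh oracle on the unit ball for $T$ rounds. With independent $\zeta_t$ uniform on $[0,1]$, it sets
\[
y_t=X_i+\frac\delta T\Big(\sum_{s<t}x_s+\zeta_tx_t\Big),\qquad g_t=G(y_t;\xi_t),\qquad X_{i+1}=X_i+\frac\delta T\sum_{t=1}^Tx_t.
\]

\begin{theorem}\label{thm:nonconvex}
Let $\Delta_f:=f(X_0)-\inf f<\infty$. Suppose that each ball of radius $\delta$ has its own admissible $H\succ0$ such that $\E\|G(y;\xi)\|_{H^{-1}}^2\le\sigma^2$ throughout that ball. If the oracle is deterministic and has price $\rho$, then
\[
\frac1K\sum_{i=0}^{K-1}\E\|\nabla f(X_i)\|_{*,\delta}\le\frac{\Delta_f}{\delta K}+\frac{(\rho+1)\sigma}{\sqrt T}\qquad\forall K\ge1.
\]
\end{theorem}

For small $\varepsilon$, accuracy $\varepsilon$ thus takes $\mathcal O(\rho^2\Delta_f\sigma^2\delta^{-1}\varepsilon^{-3})$ samples. Not knowing the local preconditioners costs a factor $\rho^2=\mathcal O(\sqrt d)$ for any norm, and a polylogarithmic factor for \eqref{def:norm}.

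\subsection{Convex problems}

Following \cite{anytime,joulani}, fix $\bar x_0\in\cX$ and run Algorithm \ref{alg:blocks} with
\[
\bar x_t=\frac{2}{t(t+1)}\sum_{s=1}^ts\,x_s,\qquad G_t=G(\bar x_t;\xi_t),\qquad g_t=tG_t,\qquad h_t=tG_{t-1}.
\]

\begin{theorem}\label{thm:acc}
Suppose that Assumption \ref{asp:blocks} holds and $f$ is convex. Suppose also that there are admissible $H,H'\succ0$ such that, for all $x,y\in\R^d$,
\[
\|\nabla f(y)-\nabla f(x)\|_{H^{-1}}\le L\|y-x\|_H,\qquad\E\|G(x;\xi)-\nabla f(x)\|_{H'^{-1}}^2\le\sigma^2.
\]
Then, with $\rho$ as in \eqref{def:rho},
\[
\E f(\bar x_T)-\min_\cX f\le\frac{4\rho(\rho+1)L}{T^2}+\frac{4\rho\sigma}{\sqrt T}\qquad\forall T\ge1.
\]
\end{theorem}

The method uses none of $H$, $H'$, $L$ and $\sigma$. For a convex quadratic, one may take $L$ to be any number above the ordinary Lipschitz constant of $\nabla f$ from $\|\cdot\|$ to $\|\cdot\|_*$, with $H$ a small perturbation of $\nabla^2f/L$.

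\section{Proof of the main results}\label{sec:proof}

\subsection{Proof of the main results in Section \ref{sec:oracle}}\label{pf:oracle}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:mart}}]
On the unit ball, $\Reg_T=\sum_t\langle g_t,x_t\rangle+\|\sum_tg_t\|_*$. Suppose that $\{g_t\}$ is a martingale difference sequence, independent of any randomness in the oracle. Then the first sum has mean zero, and so
\begin{align}\label{eq:regmart}
\E\Reg_T=\E\Big\|\sum_tg_t\Big\|_*.
\end{align}
This proves (a). For (b), apply \eqref{eq:regmart} to $\{\epsilon_tg_t\}$ and use the inequality $\E\|\sum_t\epsilon_tg_t\|_*\ge\cR/\sqrt2$ of \cite{lo}.
\end{proof}

\subsection{Proof of the main results in Section \ref{sec:general}}\label{pf:general}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
The algorithm and $\cB$ are invariant under linear changes of coordinates, so we may assume that $\Sigma=I$. Differentiating $\log\det$ at $I$ in the direction $xx^T-I$ for $\|x\|=1$ shows that
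\begin{align}\label{ineq:design}
\|x\|_2^2\le d\,\|x\|^2\qquad\forall x\in\R^d.
\end{align}
Let $H\succ0$ be admissible. Since $I$ is an average of matrices $xx^T$ with $\|x\|\le1$, we have $\Tr H\le1$. By the Cauchy--Schwarz inequality,
\[
(\Tr Q_T^{1/2})^2\le\Tr H\cdot\Tr(Q_TH^{-1})\le\sum_t\|g_t\|_{H^{-1}}^2.
\]
Also $\|g_t\|_*\le\|g_t\|_{H^{-1}}$. Hence $b_T\le\cB(g_{1:T})$.

The optimality condition for $x_{t+1}$ gives, for every $u\in\cX$,
\[
\langle g_t,x_t-u\rangle\le\frac{\|x_t-u\|_{H_t}^2-\|x_{t+1}-u\|_{H_t}^2}{2\eta}+\frac\eta2\|g_t\|_{H_t^{-1}}^2.
\]
Summing, with $H_0=0$ and $b_0=0$, we obtain
\begin{align}\label{ineq:omd}
\sum_t\langle g_t,x_t-u\rangle\le\frac1{2\eta}\sum_t\|x_t-u\|_{H_t-H_{t-1}}^2+\frac\eta2\sum_t\|g_t\|_{H_t^{-1}}^2.
\end{align}
The sequence $b_t$ is nondecreasing and $\|x_t-u\|\le2$. By \eqref{ineq:design} and the scalar case of \ref{F:ada},
\[
\sum_t\|x_t-u\|_{H_t-H_{t-1}}^2\le4\sum_t\Big(b_t-b_{t-1}+\frac{\|g_t\|_*^2}{b_t}\Big)\le12b_T.
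\]
Next, the arithmetic--geometric mean inequality, applied to the eigenvalues of $Q_t$, gives
\[
H_t\succeq\frac{b_t}dI+\frac1{b_t}Q_t\succeq\frac2{\sqrt d}Q_t^{1/2}.
\]
Since $g_t$ lies in the range of $Q_t$, \ref{F:ada} yields $\sum_t\|g_t\|_{H_t^{-1}}^2\le\sqrt d\,\Tr Q_T^{1/2}\le\sqrt d\,b_T$. The right side of \eqref{ineq:omd} is therefore at most $(6/\eta+\eta\sqrt d/2)b_T=2\sqrt3\,d^{1/4}b_T$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:tree}}]
Let $m:=\lceil T/\ell^2\rceil$. Since $T\ge\ell^2$, we have $mT\le d$. Divide the first $mT$ coordinates of $x\in\R^d$ into blocks $[x]_1,\ldots,[x]_T\in\R^m$.

\emph{The tree.} For each sign string $v$ of length less than $T$, draw $u_v$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Suppose that $\omega,\omega'\in\{\pm1\}^T$ first differ at position $s$. For $t>s$, the numbers $c_t:=\langle u_{\omega_{<t}},u_{\omega'_{<t}}\rangle$ are independent, and each is an average of $m$ independent signs. For a standard Gaussian $\gamma$, we thus have
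\[
\E e^{mc_t^2/4}=\E e^{\gamma\sqrt{m/2}\,c_t}\le\E e^{\gamma^2/4}=\sqrt2.
\]
By Markov's inequality, $m\sum_{t>s}c_t^2>8T$ has probability at most $(\sqrt2/e^2)^T<4^{-T}$. There are fewer than $4^T$ pairs, so we can fix the vectors $u_v$ such that every pair satisfies
\begin{align}\label{ineq:overlap}
\sum_{t>s}c_t^2\le8T/m\le8\ell^2.
\end{align}
Define $x(\omega)\in\R^d$ by $[x(\omega)]_t:=\omega_tu_{\omega_{<t}}$, with all remaining coordinates zero. Define $P_\omega:\R^d\to\R^T$ by $(P_\omega x)_t:=\omega_t\langle u_{\omega_{<t}},[x]_t\rangle$. Then $P_\omega x(\omega)$ is the all-ones vector. For a pair as above, the entries of $P_\omega x(\omega')$ equal $1$ before position $s$, $-1$ at position $s$, and $\pm c_t$ afterwards. By \eqref{ineq:overlap}, for all $\omega,\omega'$ we can write
\begin{align}\label{eq:prefix}
P_\omega x(\omega')=\mathbf 1_{\{1,\ldots,k\}}+r\qquad\text{with }0\le k\le T,\quad\|r\|_2\le3\ell.
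\end{align}

\emph{A preconditioner for each branch.} Let $\{\varphi_i\}_{i=1}^T$ be the orthonormal Haar basis of $\R^T$. It consists of the constant vector and, for each dyadic interval of length at least two, a vector supported there that takes opposite constant values on the two halves. Let $a_i$ be the size of the support of $\varphi_i$, and put
\[
\Lambda:=\sum_{i=1}^T\frac{\varphi_i\varphi_i^T}{a_i+\ell}.
\]
Then $\Lambda\preceq I/\ell$ and $\Tr\Lambda^{-1}=(\ell+1)T+\ell T\le3\ell T$.

At each of the $\ell$ dyadic scales, the vector $\mathbf 1_{\{1,\ldots,k\}}$ has at most one nonzero Haar coefficient, whose square is at most $a_i/4$. The square of its constant coefficient is at most $T$. Hence $\|\mathbf 1_{\{1,\ldots,k\}}\|_\Lambda^2\le1+\ell/4\le\ell$. With \eqref{eq:prefix}, this gives $\|P_\omega x(\omega')\|_\Lambda\le4\sqrt\ell$. Now define
\[
H_\omega:=\frac{P_\omega^T\Lambda P_\omega}{16\ell},\qquad\|x\|:=\max\Big\{\frac{\|x\|_2}{\sqrt T},\ \max_\omega\|x\|_{H_\omega}\Big\}.
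\]
This is a norm of the stated form, and every $x(\omega')$ lies in its unit ball.

\emph{The martingale.} Draw $\omega$ uniformly, and let $g_t$ be the $t$th row of $P_\omega$. This vector is $\omega_t$ times a function of $\omega_{<t}$, so $\{g_t\}$ is a martingale difference sequence. For every outcome,
\[
\Big\|\sum_tg_t\Big\|_*\ge\sum_t\langle g_t,x(\omega)\rangle=T.
\]
Finally, $\langle g_t,x\rangle^2\le(\Lambda^{-1})_{tt}\|P_\omega x\|_\Lambda^2$ for all $x$. Therefore
\[
\sum_t\|g_t\|_{H_\omega^{-1}}^2\le16\ell\Tr\Lambda^{-1}\le48\ell^2T.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Take the largest $\ell\ge4$ for which $T=2^\ell$ satisfies $2T^2/\ell^2\le d$. Maximality gives $T/\ell\ge\sqrt{d/8}$. Also $T\le T^2/\ell^2\le d$, so $\ell\le\log_2d$. The matrices $H_j$ of Lemma \ref{lem:tree} are admissible. By that lemma and \eqref{eq:regmart}, both the price and the constant in \eqref{ineq:mart} are at least
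\[
\frac{\sqrt T}{7\ell}\ge\frac{(d/8)^{1/4}}{7\sqrt{\log_2d}}\ge\frac{d^{1/4}}{12\sqrt{\log_2d}}.\qedhere
\]
\end{proof}

\subsection{Proof of the main results in Section \ref{sec:blocks}}\label{pf:blocks}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:ladder}}]
Consider one feed of cost $c$, and suppose that all $R_k\succ0$ beforehand. From \eqref{def:feed},
\begin{align}\label{eq:split}
\sum_kY_k=Y,\qquad\sum_k2^{-k}\Tr(Y_k^TR_k^{-1}Y_k)=\Tr(Y^TWY)=c.
\end{align}
The choice of $\kappa$ ensures $2^k/\lambda_k\le n$. Hence
\[
\frac{Y_kY_k^T}{\lambda_k}\preceq\frac{\Tr(Y_k^TR_k^{-1}Y_k)}{\lambda_k}R_k\preceq ncR_k\preceq\frac12R_k.
\]
By induction, every $R_k$ stays positive definite and is nonincreasing. So $W$ is positive definite and nondecreasing.

Let $\mathbf Y$ be the horizontal concatenation of all matrices fed so far, and let $\mathbf Y_k$ be the concatenation of their parts $Y_k$. Then $\mathbf Y=\sum_k\mathbf Y_k$ and $\mathbf Y_k\mathbf Y_k^T=\lambda_k(I-R_k)$. Put $\varepsilon_k:=2^{-k}\|\mathbf Y_k\|_{S_2}^2$. Since $R_k^{-1}\succeq I$ at all times, \eqref{eq:split} gives
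\begin{align}\label{ineq:levels}
\sum_k\varepsilon_k\le\frac12,\qquad\|\mathbf Y_k\|_{S_\infty}^2\le\lambda_k,\qquad\Tr(I-R_k)=\frac{2^k\varepsilon_k}{\lambda_k}.
\end{align}
In particular, $R_0\succeq I/2$ and $W\preceq2I$. If $p=2$, then $\kappa=0$ and both claims follow. From now on let $p>2$.

\emph{The bound on $W$.} We have $W\preceq2^{-k}R_k^{-1}$. So the number of eigenvalues of $W$ above $2^{1-k}$ is at most the number of eigenvalues of $R_k$ below $1/2$. By \eqref{ineq:levels}, this number is at most $2\cdot2^{ks}\varepsilon_k$. Group the eigenvalues into $(0,2^{1-\kappa}]$ and the intervals $(2^{1-k},2^{2-k}]$ for $1\le k\le\kappa$. Using $n\le2^{(\kappa+1)s}$, we get
\[
\Tr W^s\le n2^{(1-\kappa)s}+\sum_{k=1}^\kappa2^{(2-k)s}\cdot2\cdot2^{ks}\varepsilon_k\le2\cdot4^s\le8^s.
\]

\emph{The bound on $\mathbf Y$.} Fix an index $i$. Let $y_k$ be the $i$th singular value of $\mathbf Y_k$, and define $a_i\ge0$ by $a_i^p=\sum_k2^{-k}y_k^2$. Since $s-1=2/(p-2)$,
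\[
y_k\le\min\big\{2^{k/2}a_i^{p/2},\ 2^{-k/(p-2)}\big\}.
\]
If $a_i>0$, both terms equal $a_i$ at the real number $k=-(p-2)\log_2a_i$. Summing the geometric series on the two sides of this point gives
\[
\sum_ky_k\le a_i\Big(\frac1{1-2^{-1/2}}+\frac1{1-2^{-1/(p-2)}}\Big)\le a_i\Big(\frac92+\frac{p-2}{\ln2}\Big)\le3pa_i.
\]
This also holds if $a_i=0$. By \ref{F:fan} and \eqref{ineq:levels},
\[
\|\mathbf Y\|_{S_p}^p\le(3p)^p\sum_ia_i^p=(3p)^p\sum_k\varepsilon_k\le(3p)^p.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:phase}}]
By the choice of $\tau$, Lemma \ref{lem:ladder} applies to every ladder.

Fix a phase with scale $D$, and suppose that block $j$ opens $k_j+1$ ladders in it. Their multipliers are $2^i/J$ for $0\le i\le k_j$, and all but the last have total cost $1/2$. The cost of the phase is the sum of the ladder costs weighted by their multipliers. Since it is at most one,
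\[
\frac1J\sum_j(2^{k_j}-1)\le2.
\]
Thus $k_j+1\le\nu$, and the multipliers of the phase add up to $\frac1J\sum_j(2^{k_j+1}-1)\le5$. The scales of all phases add up to at most $2D_{\rm last}$. This proves the first inequality.

In any pass of round $t$, we have $H_t\succeq D\bar H$, because the matrices of the ladders only increase. Hence
\[
\tau\|e_t\|_{H_t^{-1}}^2\le\frac\tau D\|e_t\|_{\bar H^{-1}}^2=D\|z\|_{\bar H}^2.
\]
The values of $\tau$ in a round add up to one, and the values of $\|z\|_{\bar H}^2$ in a phase add up to at most one. Summing over all passes proves the second inequality.

Now consider a completed phase with scale $D$. Let $\bar z_t$ be the sum of $\sqrt\tau z$ over the passes of round $t$ that belong to this phase. Each pass satisfies $\sqrt\tau\langle e_t,z\rangle=D\|z\|_{\bar H}^2$, so $\sum_t\langle e_t,\bar z_t\rangle=D$. By \eqref{ineq:cs}, the triangle inequality, and Lemma \ref{lem:ladder} for each of the at most $\nu$ ladders of block $j$,
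\[
\Big\|\sum_t(\cA_j\bar z_t)^2\Big\|_{S_{p_j/2}}\le\Big\|\sum_{\text{passes in the phase}}(\cA_jz)^2\Big\|_{S_{p_j/2}}\le\nu(3\bar p)^2.
\]
Definition \eqref{def:S} now gives $D\le3\bar p\sqrt\nu\,\cS(e_{1:T})$. Also $D_0\le\cS(e_{1:T})$, as one sees by testing \eqref{def:S} with a single nonzero vector $e_t/\|e_t\|$. The last scale is either $D_0$ or twice the scale of a completed phase. This proves the third inequality.

Finally, a pass that does not finish its round must complete a phase, or bring a ladder to total cost $1/2$, or cost exactly $1/(2n_j)$ in some block $j$. A ladder of block $j$ accounts for at most $n_j+1\le2n_j$ passes of the last two kinds. There are $\log_2(2D_{\rm last}/D_0)$ phases, and the count follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:blocks}}]
Let $F_t(x):=\sum_{s\le t}\langle g_s,x\rangle+\psi_t(x)$, let $y_t$ minimize $F_t$ over $\cX$, and put $v_t:=(x_t-y_t)/2$. Note that $\|v_t\|\le1$. By the parallelogram law and \ref{F:mc},
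\[
\psi_{t-1}\Big(\frac{x_t+y_t}2\Big)+\psi_{t-1}(v_t)\le\frac{\psi_{t-1}(x_t)+\psi_{t-1}(y_t)}2.
\]
The point $x_t$ minimizes $F_{t-1}+\langle h_t,\cdot\rangle$. Comparing it with the midpoint gives
\[
F_{t-1}(y_t)+\langle h_t,y_t\rangle\ge F_{t-1}(x_t)+\langle h_t,x_t\rangle+2\psi_{t-1}(v_t).
\]
Since $\psi_t\ge\psi_{t-1}$ and $F_{t-1}(x_t)\ge F_{t-1}(y_{t-1})$, it follows that
\[
F_t(y_t)\ge F_{t-1}(y_{t-1})+\langle g_t,x_t\rangle-2\langle e_t,v_t\rangle+2\psi_{t-1}(v_t).
\]
We sum over $t$, and use $F_T(y_T)\le F_T(u)$ and $2\langle e_t,v_t\rangle\le\|e_t\|_{H_t^{-1}}^2+\|v_t\|_{H_t}^2$. For every $u\in\cX$, this yields
\begin{align}\label{ineq:ftrl}
\sum_t\langle g_t,x_t-u\rangle\le\psi_T(u)+\sum_t\|e_t\|_{H_t^{-1}}^2+\sum_t\big(\|v_t\|_{H_t}^2-2\psi_{t-1}(v_t)\big).
\end{align}
If $e_{1:T}=0$, the right side vanishes, so assume otherwise. By H\"older's inequality and Lemma \ref{lem:ladder}, $\psi_T(u)\le8\sum_aw_a$.

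We bound the last sum in \eqref{ineq:ftrl} one ladder at a time. In the round in which it is opened, ladder $a$ contributes at most $8w_a$. For a later round, put $Y:=\cA_av_t$ and $\Delta_t:=W_{a,t}-W_{a,t-1}\succeq0$. The contribution is
\[
w_a\big(\Tr(\Delta_tY^2)-8\|Y\|_{S_{p_a}}^{p_a}\big)\le8w_a\big(\|\Delta_t/8\|_{S_{s_a}}\|Y\|_{S_{p_a}}^2-\|Y\|_{S_{p_a}}^{p_a}\big).
\]
If $p_a=2$, this is nonpositive. If $p_a>2$, Young's inequality bounds it by $8w_a\Tr(\Delta_t/8)^{s_a}$. By \ref{F:mc} and Lemma \ref{lem:ladder}, these traces add up to at most $\Tr(W_{a,T}/8)^{s_a}\le1$. Each ladder therefore contributes at most $16w_a$ in total. Lemma \ref{lem:phase} now gives
\begin{align}\label{ineq:regS}
\Reg_T\le24\sum_aw_a+2D_{\rm last}\le242D_{\rm last}\le1452\,\bar p\sqrt\nu\,\cS(e_{1:T}).
\end{align}

It remains to bound $\cS$. Let $z_{1:T}$ be feasible in \eqref{def:S}. For every structured $H$, H\"older's inequality gives
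\[
\sum_t\|z_t\|_H^2=\sum_j\Tr\Big(W_j\sum_t(\cA_jz_t)^2\Big)\le1.
\]
By the Cauchy--Schwarz inequality, $\cS\le\cB_{\rm str}$.

Next, let $\Gamma_j:=\|\sum_t\gamma_t\cA_jz_t\|_{S_{p_j}}$ for a standard Gaussian vector $\gamma$. By \eqref{ineq:cs}, $\Gamma_j$ is a $1$-Lipschitz function of $\gamma$. By \ref{F:nck}, its mean is at most $C\sqrt{\bar p}$. Gaussian concentration and a union bound give
\[
\mathbb P\Big(\max_j\Gamma_j>C\sqrt{\bar p}+r\Big)\le Je^{-r^2/2}\qquad\forall r\ge0,
\]
and hence $\E\max_j\Gamma_j^2\le C(\bar p+\nu)$. Writing $\gamma_t=\epsilon_t|\gamma_t|$ and applying Jensen's inequality, we obtain $\E\|\sum_t\epsilon_tz_t\|^2\le\frac\pi2\E\max_j\Gamma_j^2$. Therefore
\[
\sum_t\langle e_t,z_t\rangle=\E\Big\langle\sum_t\epsilon_te_t,\sum_t\epsilon_tz_t\Big\rangle\le C\sqrt{\bar p+\nu}\;\cR(e_{1:T}).
\]
Inserting the two bounds on $\cS$ into \eqref{ineq:regS} completes the proof.
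\end{proof}

\subsection{Proof of the main results in Section \ref{sec:opt}}\label{pf:opt}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:nonconvex}}]
Condition on the past at the start of epoch $i$. All points $y_t$ lie within distance $\delta$ of $X_i$. Let $H$ be the matrix of that ball. Then $\E\cB(g_{1:T})\le\sigma\sqrt T$. Since martingale differences are orthogonal in $\|\cdot\|_{H^{-1}}$, we also have $\E\|\sum_t(g_t-\nabla f(y_t))\|_*\le\sigma\sqrt T$. By the fundamental theorem of calculus along each of the $T$ segments,
\begin{align*}
\E f(X_{i+1})-f(X_i)&=\frac\delta T\E\sum_t\langle g_t,x_t\rangle\le\frac\delta T\Big(\rho\sigma\sqrt T-\E\Big\|\sum_tg_t\Big\|_*\Big)\\
&\le\frac{\delta(\rho+1)\sigma}{\sqrt T}-\delta\|\nabla f(X_i)\|_{*,\delta}.
\end{align*}
Taking expectations and summing over $i$ gives the result.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:acc}}]
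Let $u$ minimize $f$ over $\cX$. Put $A_t:=t(t+1)/2$, $\nabla_t:=\nabla f(\bar x_t)$, and $\delta_t:=\|\nabla_t-\nabla_{t-1}\|_{H^{-1}}$. Convexity and smoothness \cite[Theorem 2.1.5]{nesterov} give
\[
f(\bar x_t)-f(u)\le\langle\nabla_t,\bar x_t-u\rangle,\qquad
f(\bar x_t)-f(\bar x_{t-1})\le\langle\nabla_t,\bar x_t-\bar x_{t-1}\rangle-\frac{\delta_t^2}{2L}.
\]
Multiply these by $t$ and $A_{t-1}$, respectively, and sum over $t$. We have $A_{t-1}(\bar x_t-\bar x_{t-1})=t(x_t-\bar x_t)$, and $A_{t-1}\ge t^2/4$ for $t\ge2$. With $V:=\sum_{t=2}^Tt^2\delta_t^2$, we obtain
\[
A_T\,\E[f(\bar x_T)-f(u)]\le\E\sum_t\langle g_t,x_t-u\rangle-\frac{\E V}{8L}.
\]
Now $e_t=t(\nabla_t-\nabla_{t-1})+t(G_t-\nabla_t)-t(G_{t-1}-\nabla_{t-1})$. The triangle inequality for $\cR$, together with $\cR\le\cB$ and $\delta_1\le2L$, gives
\[
\E\cR(e_{1:T})\le2L+\E\sqrt V+2\sigma T^{3/2}.
\]
By Theorem \ref{thm:blocks} and $\rho\sqrt V-V/(8L)\le2\rho^2L$, we conclude that
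\[
A_T\,\E[f(\bar x_T)-f(u)]\le2\rho(\rho+1)L+2\rho\sigma T^{3/2}.
\]
Dividing by $A_T\ge T^2/2$ finishes the proof.
\end{proof}

\appendix
\section*{Appendix}

\section{Related works}\label{apx:related}

Competing with the best preconditioner in hindsight goes back to \cite{adagrad,ms}. Later work extended the analysis to structured families \cite{adareg,shampoo,xie}. For the plain spectral ball, one-sided Shampoo \cite{asgo,xie} and its projection-free versions \cite{jiang,kovalev} match the best one-sided preconditioner up to a constant. These results concern a fixed algebra of preconditioners and a ball that is compatible with it.

The closest earlier work is that of Foster, Rakhlin and Sridharan \cite{zigzag}. They identified the Rademacher average as the best possible data-dependent bound and related it to the UMD property of Banach spaces. In a supervised protocol, their minimax argument already implies that strategies with polylogarithmic price exist for the norms \eqref{def:norm}, with better powers of the logarithms than ours. Their algorithm needs a Burkholder function, which they do not construct even for Schatten norms. Theorem \ref{thm:blocks} supplies an explicit deterministic method. To our knowledge, the exponent $1/4$ for general norms is new.

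The rank-one terms of Algorithm \ref{alg:general} are those of the online Newton step \cite{ons}. Cutkosky \cite{cutkosky} proved unconstrained regret bounds of order $(u^TQ_T^{1/2}u\cdot\Tr Q_T^{1/2})^{1/2}$, up to logarithms, and these contain the interpolation used in Theorem \ref{thm:upper}. What we add there is the comparison with all admissible matrices through the design $\Sigma$. Lemma \ref{lem:tree} starts from the tree martingale in $\ell_\infty$ \cite{garling} and the threshold example of \cite{littlestone}. Its random labels are reminiscent of tree codes \cite{schulman}.

The doubling multipliers of Algorithm \ref{alg:blocks} follow the online primal--dual method \cite{bn}, which has a semidefinite version \cite{ekn}. Each level of a ladder is a resolvent barrier in the style of \cite{bss}, and Lemma \ref{lem:ladder} is a pathwise analogue of the noncommutative Doob inequality \cite{junge}. The reductions used in Section \ref{sec:opt} are due to \cite{anytime,o2nc,joulani}.

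\end{document}
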